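# Horizon-Free Concentration of Signal Temporal Logic Robustness under Non-Gaussian Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chance constraint on a signal temporal logic (STL) specification can be enforced by requiring the expected robustness to exceed a margin. The known margin assumes that every Euclidean Lipschitz function of the disturbance sequence concentrates. If this is to hold independently of the horizon, even binary noise is excluded. We ask which i.i.d. disturbance laws admit one margin for all linear time-invariant systems, all horizons and all formulas with Lipschitz predicates. The margin is measured in units of the standard Lipschitz bound for the robustness. We first show that every bounded law admits one, with explicit sub-Gaussian tails. The reason is a bounded differences inequality, requiring no convexity, for functions that are Lipschitz in the supremum norm of a convolution. We then show that a general law admits such a margin if and only if it satisfies a set-expansion condition, and that reach tasks on a memoryless system already decide this. Finally, for bounded noise and slow systems, we determine the optimal margin asymptotically, uniformly in the horizon.

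## I. Introduction

Consider a vehicle that must complete a long mission among other vehicles while its actuators are quantized or occasionally drop a command. The mission is written in STL [2], and a robustness function [3] measures how well a trajectory fulfills it. The designer wants the robustness to be positive with probability at least $1-\varepsilon$.

Bahari Kordabad et al. [1], building on [4], replace this requirement by a constraint on the expected robustness. They tighten it by $L_1L_2h^{-1}(\varepsilon)$, where $L_1$ is the Lipschitz constant of the predicates and

$$L_2=\Big(\sum_{i=0}^{N-1}\|\bar A^i\|^2\Big)^{1/2}$$

is computed from the state matrix $\bar A$ and the horizon $N$. The function $h$ comes from their concentration of measure (CoM) assumption: it must bound the tails of every 1-Lipschitz function of the disturbance sequence.

For a stable system $L_2$ stays bounded as $N$ grows, so the margin is horizon-free when $h$ is. But a nontrivial horizon-free $h$ exists only if the disturbance law satisfies a Poincaré inequality [5]. This rules out every law whose support splits into two parts at positive distance. For binary noise, $h^{-1}(0.1)$ must grow at least like $N^{1/4}$.

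Robustness functions are neither convex nor smooth, but they see the noise only through the state. We therefore ask: *for which disturbance laws is the margin of [1] valid with one $h$ for all systems, formulas and horizons, and how small can it be?*

**Related works.** Concentration bounds on individual predicates are used in [6]. Probabilistic tubes [7] and predicate erosion [8] compare the trajectory with a nominal one and avoid computing an expectation. A tube must contain the largest excursion of the state, and for sub-Gaussian noise the union-bound radius carries a factor $\sqrt{n_z+\log(N/\varepsilon)}$, where $n_z$ is the state dimension.

For bounded noise, a direct application of McDiarmid's inequality [9] gives a margin of order $\sqrt N$ even for stable systems. The worst-case range of the robustness is horizon-free for such systems, but involves $\sum_i\|\bar A^i\|$ in place of $L_2$. Talagrand's convex distance inequality [10] provides, for each weighted Hamming distance, a nearby point in a given large set. Here one point must be nearby for $N$ such distances at once. The transport inequalities of [11] for random dynamical systems concern path metrics that sum over time, or assume Gaussian-type noise.

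The closest work is that of Bobkov and Houdré [12]. They characterize the laws on $\mathbb R$ whose products concentrate in the supremum distance and relate them to sample extremes; see also [13]. In our terms this is the case $\bar A=0$. Our expansion condition is of their type, and our necessity argument follows their use of extremes.

**Contributions.** For i.i.d. disturbances, linear time-invariant dynamics and Lipschitz predicates, we prove the following.

1. If the disturbance has bounded support, the margin of [1] holds with an explicit sub-Gaussian $h$ that depends only on the diameter of the support (Theorem 1).
2. A nontrivial $h$ exists if and only if the law is *expanding*. For each $a\in[1,2]$, we also characterize the laws for which $h(t)=2e^{-(t/K)^a}$ is possible, and determine $K$ up to a universal factor (Theorem 2).
3. For bounded disturbances and $\max_{i<N}\|\bar A^i\|/L_2\to0$, we find the optimal margin up to an error that is a vanishing fraction of the bound in Theorem 1 (Theorem 3).

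The main new step is to combine Marton's coupling [14] with a maximal inequality that is quadratic in the probabilities of disagreement. This makes a union bound over time cost only a constant. Other borrowed ideas are credited where they are used.

**Outline.** Section II fixes the setting. Sections III, IV and V prove the three results. Section VI gives analytical case studies, and Section VII concludes.

## II. Preliminaries

### A. Dynamics

As in [1], the joint state of the controlled agent and the other agents follows

$$z_{k+1}=\bar Az_k+\bar Bw_k+\bar Cu_k+\bar\theta_k,\qquad 0\le k<N. \tag{1}$$

The initial state, the input sequence $\mathbf u$ and the uncertainty sequence $\boldsymbol\theta\in\mathbb T$ are deterministic. We assume $\|\bar B\|\le1$; in [1], $\bar B=[I\ \ 0]^\top$. The disturbances $w_k\in\mathbb R^n$ are i.i.d. with law $\mathcal P$, and $P=\mathcal P^N$. Unsubscripted norms are Euclidean or the induced operator norms. We write $H(\cdot|\cdot)$ for relative entropy and $\Phi$ for the standard normal distribution function.

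### B. STL specifications

Let $\varphi$ be an STL formula that depends on $z_0,\dots,z_N$, has finite robustness $\varrho(\mathbf u,\mathbf w,\boldsymbol\theta)$, and has $L_1$-Lipschitz predicate functions, with $L_1>0$. The robustness is built from predicate values by minima, maxima and sign changes. Hence two trajectories satisfy

$$|\varrho-\varrho'|\le L_1\max_{k\le N}\|z_k-z'_k\|. \tag{2}$$

Let $g=(g_i)_{i\in\mathbb Z}$ be a nonzero, nonnegative sequence that vanishes outside $0\le i<N$. We call $F:(\mathbb R^n)^N\to\mathbb R$ **$g$-Lipschitz** if

$$|F(\mathbf w)-F(\mathbf w')|\le\max_{0\le k<N}\sum_{j=0}^{N-1}g_{k-j}\|w_j-w'_j\|. \tag{3}$$

By (1) and (2), $\varrho/L_1$ is $g$-Lipschitz with $g_i=\|\bar A^i\|$, and then $\|g\|_2=L_2$. Put $L_\varphi=L_1L_2$.

### C. Chance constraints and uniform profiles

A nonincreasing function $h$ is a **uniform profile** for $\mathcal P$ if $\varrho$ is integrable and

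$$P\{|\varrho-\mathbb E\varrho|\ge L_\varphi t\}\le h(t)\qquad\text{for all }t>0, \tag{4}$$

for every system (1) of any state dimension and all $N,\varphi,\mathbf u,\boldsymbol\theta$. If $h(t)\le\varepsilon$, then

$$\mathbb E\varrho-L_\varphi t\ge r_0\ \ \forall\boldsymbol\theta\in\mathbb T\quad\Longrightarrow\quad P\{\varrho\ge r_0\}\ge1-\varepsilon\ \ \forall\boldsymbol\theta\in\mathbb T. \tag{5}$$

This is the implication for which [1] uses its CoM assumption.

We prove upper bounds for laws with finite support $\mathcal W$ and pass to the limit. Indeed, let $\pi_m$ be finite-valued maps with $\mathbb E\|\pi_m(w_0)-w_0\|\to0$. Applying $\pi_m$ to each $w_j$ changes a $g$-Lipschitz $F$ by an amount that tends to zero in $L^1$. Bounds on $P\{F<\mathbb EF-t\}$ therefore survive, and the non-strict versions follow by continuity in $t$. If $\mathcal P$ has bounded support, we take $\pi_m$ uniformly close to the identity on the support and with values in it. Then the diameter does not increase and covariances converge.

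## III. Bounded disturbances

### A. Sequential coupling

We recall Marton's construction [14]. Let $X=(X_0,\dots,X_{N-1})\in\mathcal W^N$ be adapted to a filtration $(\mathcal F_j)_{j\ge-1}$, and let $\nu_j$ be the law of $X_j$ given $\mathcal F_{j-1}$. For each law $\nu$ on $\mathcal W$, fix a Markov kernel $K_\nu$ with $\nu K_\nu=\mathcal P$. Given $\mathcal F:=\mathcal F_{N-1}$, draw $Y_j\sim K_{\nu_j}(X_j,\cdot)$ independently. Set

$$\xi_j=\mathbf 1\{X_j\ne Y_j\},\qquad p_j=\mathbb E[\xi_j\mid\mathcal F]=1-K_{\nu_j}(X_j,X_j).$$

The *maximal kernel* keeps $x$ with probability $\min\{1,\mathcal P(x)/\nu(x)\}$, and otherwise draws from the normalization of $(\mathcal P-\nu)_+$.

**Lemma 1 (Marton).** *$Y$ has law $P$. For the maximal kernel, $\mathbb E\|p\|_2^2\le2\sum_j\mathbb EH(\nu_j|\mathcal P)$.*

*Proof.* Conditioning backwards in time gives

$$\mathbb E\prod_jf_j(Y_j)=\mathbb E\prod_j(K_{\nu_j}f_j)(X_j)=\prod_j\mathcal Pf_j.$$

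For $\rho\ge1$, Taylor's formula gives $\rho(1-1/\rho)^2\le2(\rho\log\rho-\rho+1)$, and the right side is nonnegative for all $\rho\geq0$. Integrate against $\mathcal P$ with $\rho=d\nu_j/d\mathcal P$. ∎

If $X\sim P(\cdot\mid S)$ with its natural filtration, the chain rule gives

$$\sum_j\mathbb EH(\nu_j|\mathcal P)=\log(1/P(S)). \tag{6}$$

### B. A maximal inequality

The expected number of disagreements is $\mathbb E\|p\|_1$, which may be of order $\sqrt N$. The next lemma involves only $\|p\|_2$.

**Lemma 2.** *Let $\zeta_j$ be independent centered random vectors with $\|\zeta_j\|\le1$ and $\mathbb E\|\zeta_j\|^2\le p_j$, where the $p_j$ are constants. Let $G_i$ be matrices with $\|G_i\|\le g_i$, and put $T_k=\sum_jG_{k-j}\zeta_j$. Then*

$$\mathbb E\max_k\|T_k\|^2\le\|g\|_2^2\big(1+\sqrt2\,\|p\|_2\big), \tag{7}$$

$$\mathbb E\max_k\|T_k\|\le2\|g\|_\infty+4\|g\|_\infty^{1/6}\|g\|_2^{5/6}\|p\|_2^{1/2}. \tag{8}$$

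*Proof.* Put $v_k=\sum_jg_{k-j}^2p_j$. The inequalities of Young and Cauchy–Schwarz give

$$\|v\|_2\le\|g\|_2^2\|p\|_2,\qquad\|v\|_\infty\le\|g\|_\infty\|g\|_2\|p\|_2.$$

Fix $k$ and write $a_j=G_{k-j}\zeta_j$. Since $\sum_j\|a_j\|^2\le\|g\|_2^2$ surely,

$$\|T_k\|^2\le\|g\|_2^2+U_k,\qquad U_k=2\sum_{i<j}\langle a_i,a_j\rangle.$$

The summands of $U_k$ are orthogonal, so $\mathbb EU_k^2\le2v_k^2$. Therefore

$$\mathbb E\max_k|U_k|\le\Big(\sum_k\mathbb EU_k^2\Big)^{1/2}\le\sqrt2\,\|v\|_2,$$

which proves (7).

For (8) we use the stopping argument of Hoffmann-Jørgensen [15]. Each $a_j$ has norm at most $\|g\|_\infty$. If $\|T_k\|>3x+2\|g\|_\infty$, the partial sums of the $a_j$ must, three times in succession, move more than $x$ from their position at the previous stopping time. By Kolmogorov's inequality, each move has conditional probability at most $v_k/x^2$. Hence

$$\Pr\{\max_k\|T_k\|>3x+2\|g\|_\infty\}\le\|v\|_3^3/x^6.$$

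Integration gives $\mathbb E\max_k\|T_k\|\le2\|g\|_\infty+\frac{18}5\|v\|_3^{1/2}$. Finally, use $\|v\|_3^3\le\|v\|_\infty\|v\|_2^2$. ∎

In the sequential coupling, the $\xi_j$ are independent given $\mathcal F$. Apply (7) conditionally to $\zeta_j=\xi_j-p_j$, and note that $\sum_jg_{k-j}p_j\le\|g\|_2\|p\|_2$. With $V=(\mathbb E\|p\|_2^2)^{1/2}$, Jensen's inequality gives

$$\mathbb E\max_k\sum_jg_{k-j}\xi_j\le\|g\|_2\Big(V+\sqrt{1+\sqrt2\,V}\Big). \tag{9}$$

### C. The margin

**Theorem 1 (Bounded differences for convolutions).** *Let the support of $\mathcal P$ have diameter at most $\Delta\in(0,\infty)$, and let $F$ be $g$-Lipschitz. For $\varepsilon\in(0,1)$ and $\ell=\log(1/\varepsilon)$,*

$$P\Big\{F<\mathbb EF-\Delta\|g\|_2\Big(\sqrt{2\ell}+\sqrt{1+2\sqrt\ell}\Big)\Big\}\le\varepsilon. \tag{10}$$

*In particular, $h(t)=2\exp(-(t/\Delta-1)_+^2/6)$ is a uniform profile for $\mathcal P$.*

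*Proof.* Suppose that $S=\{F\le\mathbb EF-t\}$ has probability $e^{-H}>0$. Couple $X\sim P(\cdot\mid S)$ with $Y\sim P$ by the maximal kernel. By Lemma 1 and (6), $V\le\sqrt{2H}$. By (3) and (9),

$$t\le\mathbb E[F(Y)-F(X)]\le\Delta\|g\|_2\Big(\sqrt{2H}+\sqrt{1+2\sqrt H}\Big).$$

The right side increases with $H$, so the value of $t$ in (10) forces $H\ge\ell$. For the last claim, use $\sqrt{2\ell}+\sqrt{1+2\sqrt\ell}\le1+\sqrt{6\ell}$ and apply (10) to $\pm F$. ∎

**Remark 1.** Only (3) is used. Theorem 1, and Theorem 2(i) below, therefore cover nonlinear closed loops with an incremental bound $\|z_{k+1}-z'_{k+1}\|\le\sum_jg_{k-j}\|w_j-w_j'\|$. They also cover $\inf_{\boldsymbol\theta\in\mathbb T}\varrho$ when it is finite. This gives a margin for the stronger chance constraint of [1], in which the quantifier over $\boldsymbol\theta$ lies inside the probability.

## IV. General disturbances

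### A. Expanding laws

Write $\operatorname{od}(x)=x/(1-x)\in[0,\infty]$ for the odds of a probability $x$, and $\operatorname{od}(S)=\operatorname{od}(\mathcal P(S))$. Let $S_r=\{x:\operatorname{dist}(x,S)\le r\}$. For $a\in[1,2]$ and $R>0$, we call $\mathcal P$ **$(a,R)$-expanding** if

$$\operatorname{od}(S_r)\ge e^{(r/R)^a}\operatorname{od}(S)\qquad\text{for all Borel }S\text{ and all }r\ge R. \tag{11}$$

Nothing is required at distances below $R$, so discrete laws can be expanding.

**Lemma 3.** *Let $w'$ have an $(a,R)$-expanding law. Then $\mathbb E\|w'\|<\infty$, and every 1-Lipschitz image of $w'$ has an $(a,R)$-expanding law. If $\|w-w'\|\le c$ almost surely, the law of $w$ is $(a,2R+4c)$-expanding.*

*Proof.* For integrability, take $S$ in (11) to be a ball of positive probability. For a 1-Lipschitz map $\pi$, use $(\pi^{-1}S)_r\subseteq\pi^{-1}(S_r)$. For the last claim, $w\in S$ implies $w'\in S_c$, and $w'\in(S_c)_{r-2c}$ implies $w\in S_r$. Moreover, $r-2c\ge r/2\ge R$ when $r\ge2R+4c$. ∎

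### B. A one-step transport inequality

We need a kernel that rarely moves a point and rarely moves it far. The next lemma is a coarse analogue of the transport inequality that follows from a Poincaré inequality [16]. Its first step is the duality for weak transport costs [17].

**Lemma 4.** *Let $\mathcal P$ be $(a,1)$-expanding with finite support $\mathcal W$, and put $c(x,y)=\frac12(\|x-y\|^a-4)_+$. For every law $\nu$ on $\mathcal W$, there is a kernel $K$ with $\nu K=\mathcal P$ and*

$$\sum_x\nu(x)\Big[(1-K(x,x))^2+\sum_yK(x,y)c(x,y)\Big]\le100\,H(\nu|\mathcal P). \tag{12}$$

*Proof.* In this proof, $\mathbb E$, $\Pr$ and odds refer to $\mathcal P$.

*Step 1: duality.* The left side of (12), denoted $J(K)$, is convex and continuous on the compact convex set of kernels. By the minimax theorem, its constrained minimum equals $\sup_f\min_K[J(K)+\nu Kf-\mathbb Ef]$.

Fix $f$ and put $f_*(x)=\min_y[f(y)+c(x,y)]\le f(x)$. Consider kernels that move $x$ to a minimizing $y$ with some probability $p$ and otherwise keep it. Optimizing over $p$ shows that it suffices to prove

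$$\mathbb E_\nu[f-\psi(f-f_*)]-\mathbb Ef\le100\,H(\nu|\mathcal P), \tag{13}$$

where $\psi(t)=\max_{0\le p\le1}(pt-p^2)$. For $t\ge0$ we have $t-1\le\psi(t)\le t$, and $\psi(t)=t^2/4$ on $[0,2]$.

*Step 2: tails.* Let $s\ge s'$. If $f_*(x)>s$ and $f(y)\le s'$, then $\|x-y\|^a>4+2(s-s')$. The same holds if $f_*(x)\ge s$ and $f(y)<s'$. So (11) gives

$$\begin{aligned}\operatorname{od}(f>s')&\ge e^{4+2(s-s')}\operatorname{od}(f_*>s),\\ \operatorname{od}(f_*<s)&\ge e^{4+2(s-s')}\operatorname{od}(f<s').\end{aligned} \tag{14}$$

Let $m$ be the least number such that $\operatorname{od}(f_*>m+t)\le e^{-2-2t}$ for all $t\ge0$. For each $m'<m$, some $s\ge m'$ satisfies $\operatorname{od}(f_*>s)>e^{-2-2(s-m')}$. The first line of (14) then gives $\operatorname{od}(f\le m'-t)\le e^{-2-2t}$ for all $t\geq0$.

Let $m'\uparrow m$. Since (13) is unchanged by adding a constant to $f$, we may take $m=0$. Both $\operatorname{od}(f_*>t)$ and $\operatorname{od}(f<-t)$ are now at most $e^{-2-2t}$.

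For $s,t\ge0$, put $o=\operatorname{od}(f_*>s+t)$, so that $e^{4+2t}o\le e^2$. By (14),

$$\Pr\{f>s\}\ge\frac{e^{4+2t}o}{1+e^2}\ge4e^{2t}o.$$

The lower tail is symmetric. Thus

$$\begin{aligned}\Pr\{f_*>s+t\}&\le\tfrac14e^{-2t}\Pr\{f>s\},\\ \Pr\{f<-s-t\}&\le\tfrac14e^{-2t}\Pr\{f_*<-s\}.\end{aligned} \tag{15}$$

*Step 3: second moments.* Let $\alpha,\alpha_*$ be the positive parts of $f,f_*$, and $\beta,\beta_*$ their negative parts, all truncated at 1. By (15) with $t=0$,

$$\|\alpha_*\|_{L^2}\le\tfrac12\|\alpha\|_{L^2},\qquad\|\beta\|_{L^2}\le\tfrac12\|\beta_*\|_{L^2}.$$

Put $\delta=(\alpha-\alpha_*)+(\beta_*-\beta)$. Both terms are nonnegative, so the triangle inequality gives

$$\mathbb E\alpha^2+\mathbb E\beta_*^2\le4\,\mathbb E\delta^2. \tag{16}$$

*Step 4: exponential moments.* Put $q=f-\min\{\psi(f-f_*),(f+1)_+\}$. Since $\delta\le\min\{2,\,f-f_*,\,(f+1)_+\}$, we have $f-q\ge\delta^2/4$. Also $f_*\le q\le f$. If $q>2$ then $q\le f_*+1$, and if $q<-1$ then $q=f$.

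Let $\Theta(s)=e^s-1-s$. Split $\mathbb E\Theta(q_+)=\int_0^\infty(e^s-1)\Pr\{q>s\}\,ds$ at $s=2$ and use (15):

$$\mathbb E\Theta(q_+)\le\Theta(2)\,\mathbb E\alpha^2+\int_2^\infty\tfrac14e^{s-2(s-2)}\Pr\{f>1\}\,ds\le\tfrac{25}4\,\mathbb E\alpha^2.$$

In the same way, $\mathbb E\Theta(q_-)\le\frac{25}4\mathbb E\beta_*^2$. By (16),

$$\mathbb E\Theta(|q|)\le25\,\mathbb E\delta^2\le100\,\mathbb E(f-q).$$

Finally, use $(\rho-1)y\le\rho\log\rho-\rho+1+\Theta(y)$ with $\rho=d\nu/d\mathcal P$ and $y=q/100$. Since $\Theta(q/100)\le10^{-4}\Theta(|q|)$,

$$\mathbb E_\nu q-\mathbb Eq\le100\,H(\nu|\mathcal P)+\mathbb E(f-q).$$

As $q\ge f-\psi(f-f_*)$, this proves (13). ∎

### C. The characterization

A **reach task** consists of the memoryless system $z_{k+1}=w_k$ and the formula $\Diamond_{[1,N]}\{-\operatorname{dist}(z,S)\ge0\}$, for a nonempty Borel set $S$. Its robustness is $-\min_{j<N}\operatorname{dist}(w_j,S)$, and $L_\varphi=1$.

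**Theorem 2 (Reach tasks are the worst case).** *There is a universal constant $C$ such that the following hold for every law $\mathcal P$ on $\mathbb R^n$ and every $a\in[1,2]$.*

*(i) If $\mathcal P$ is $(a,R)$-expanding, every $g$-Lipschitz $F$ satisfies*

$$P\{|F-\mathbb EF|\ge t\|g\|_2\}\le2e^{-(t/(CR))^a}\qquad\text{for all }t>0.$$

*In particular, the right side is a uniform profile.*

*(ii) Suppose that (4) holds for all reach tasks and all $N$. If $h(t_0)<1/4$ for some $t_0$, then $\mathcal P$ is $(1,4t_0)$-expanding. If $h(t)=2e^{-(t/K)^a}$, then $\mathcal P$ is $(a,6K)$-expanding.*

*Consequently, $\mathcal P$ has a uniform profile tending to zero if and only if it is $(1,R)$-expanding for some $R$.*

*Proof.* (i) Project onto a large ball and round with a small error. By Lemma 3, this approximates $\mathcal P$ by finitely supported $(a,3R)$-expanding laws. After rescaling, we may assume that $\mathcal P$ is finitely supported and $(a,1)$-expanding.

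Let $S=\{F\le\mathbb EF-t\|g\|_2\}$ have probability $e^{-H}>0$. Couple $X\sim P(\cdot\mid S)$ with $Y\sim P$ using the kernels of Lemma 4. Put $D_j=(\|X_j-Y_j\|^a-4)_+^{1/a}$, so that $\|X_j-Y_j\|\le4\xi_j+D_j$. By (6) and (12),

$$V\le10\sqrt H,\qquad\mathbb E\|D\|_a^a\le200H.$$

Since $a\le2$, we have $\sum_jg_{k-j}D_j\le\|g\|_2\|D\|_a$ for every $k$. Together with (3) and (9), this gives

$$t\le4\Big(10\sqrt H+\sqrt{1+10\sqrt{2H}}\Big)+(200H)^{1/a}\le270(1+H)^{1/a}.$$

Hence $P(S)\le e^{1-y}$ with $y=(t/270)^a$. Apply the same argument to $-F$, and use $\min\{1,2e^{1-y}\}\le2e^{-y/3}$.

(ii) Fix $r$ with $\eta:=h(r/2)<1/4$, and a Borel set $S$. We claim that

$$\operatorname{od}(S_r)\ge\frac3{4\eta}\operatorname{od}(S), \tag{17}$$

where we may enlarge $\eta$ slightly if it is zero. The sets $S$ and $\mathbb R^n\setminus S_r$ are at distance at least $r$, and we may assume that both have positive probability. Call these probabilities $x\le x'$, and consider the reach task for the set of probability $x$. Then

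$$P\{\varrho=0\}\ge1-(1-x)^N,\qquad P\{\varrho\le-r\}\ge(x')^N.$$

One of these two events is contained in $\{|\varrho-\mathbb E\varrho|\ge r/2\}$, so one of the lower bounds is at most $\eta$.

Choose $N=\lfloor1/(1-x')\rfloor\ge\operatorname{od}(x')$. If $x'\ge1/2$, then $(x')^N\ge1/4>\eta$. If $x'<1/2$, then $N=1$ and the first bound is the smaller one. In both cases $1-(1-x)^N\le\eta$. Therefore

$$\operatorname{od}(x)\operatorname{od}(x')\le N\operatorname{od}(x)\le(1-x)^{-N}-1\le4\eta/3,$$

which is (17).

If $h(t_0)<1/4$, each enlargement by $2t_0$ multiplies the odds by at least 3. The first claim follows because $3^{\lfloor r/(2t_0)\rfloor}\ge e^{r/(4t_0)}$ for $r\ge2t_0$. For the second, let $y=(r/(6K))^a\ge1$. Then $\eta\le2e^{-3y}<1/4$ and $3/(4\eta)\ge e^y$. ∎

**Remark 2.** The range of $a$ is complete. Any profile that drops below $1/4$ can be replaced by an exponential one. Unless $\mathcal P$ is a point mass, no exponent $a>2$ is possible: apply the central limit theorem to $\bar A=I$ and an affine predicate at time $N$.

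## V. The optimal margin for slow systems

Fix a system and a horizon, and let the support of $\mathcal P$ have diameter at most $\Delta$. Put

$$\kappa=\max_{i<N}\|\bar A^i\|/L_2,\qquad\sigma^2=\lambda_{\max}(\operatorname{Cov}z_N).$$

We call the system slow when $\kappa$ is small. For example, sampling a fixed stable continuous-time system with period $T_s$ gives $\kappa=O(\sqrt{T_s})$, uniformly over $N\ge1/T_s$. Since $N$ is unrestricted, the trajectory need not be uniformly close to a Gaussian one. We show that it nevertheless obeys an approximate Gaussian isoperimetric inequality.

Until the statement of Theorem 3, normalize $\Delta=1$. Put $G_i=\bar A^i\bar B/L_2$ and $g_i=\|\bar A^i\|/L_2$ for $0\le i<N$, and set both to zero otherwise. Then $\|g\|_2=1$, $\|g\|_\infty=\kappa$ and $\bar\sigma:=\sigma/L_2\le1$. Define

$$d(\mathbf w,\mathbf w')=\max_k\Big\|\sum_jG_{k-j}(w_j-w'_j)\Big\|.$$

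The proof below uses Skorokhod's embedding and a comparison with the martingale of a Gaussian half-space, as in Eldan's work on noise stability [18].

**Proposition 1 (Approximate isoperimetry).** *Let $\mathcal P$ have finite support $\mathcal W$ of diameter at most 1. Let $S\subset\mathcal W^N$ satisfy $P(S)=\Phi(y)$ with $y\in\mathbb R$, and let $t\ge0$. There is a pair $(X,Y)$ with $Y\sim P$, $\Pr\{X\in S\}=\Phi(y+t)$ and*

$$\mathbb E\big(d(X,Y)-t\bar\sigma\big)_+\le5(1+t)^2\kappa^{1/6}. \tag{18}$$

*Proof.* *Step 1: embedding.* Let $B$ be a Brownian motion on $[0,1]$, and put $M_\tau=\Pr\{B_1>-y\mid B_{[0,\tau]}\}$. This continuous martingale starts at $P(S)$, lies in $(0,1)$ before time 1, and ends in $\{0,1\}$.

We construct $X_j$ and stopping times $0=\tau_{-1}\le\tau_0\le\cdots$ such that $M_{\tau_j}=P(S\mid X_0,\dots,X_j)$. At step $j$, put $f(x)=P(S\mid X_0,\dots,X_{j-1},x)$, so that $\mathcal Pf=M_{\tau_{j-1}}$. The laws under which $f$ has this mean form a polytope. Its vertices are point masses and laws on pairs $\{x,x'\}$ with $f(x)<\mathcal Pf<f(x')$.

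Write $\mathcal P$ as a mixture of vertices and draw one using fresh independent randomness. For a point mass, let $X_j$ be that point and set $\tau_j=\tau_{j-1}$. For a pair, run $M$ until the first time $\tau_j$ at which it hits $f(x)$ or $f(x')$, and choose $X_j$ accordingly.

Let $\mathcal F_j$ record the draws and the Brownian path through step $j$. By optional stopping, $X_j$ has law $\mathcal P$ given $\mathcal F_{j-1}$. At the end $M_{\tau_{N-1}}=\mathbf 1_S(X)$. Hence $\tau_{N-1}=1$ and $\{X\in S\}=\{B_1>-y\}$.

*Step 2: change of measure.* From now on, weight the probability by $e^{tB_1-t^2/2}$, so that $B$ has drift $t$. Then $\Pr\{X\in S\}=\Phi(y+t)$. Let $\nu_j$ be the new conditional law of $X_j$. Put $\eta=\sqrt\kappa$, $\iota_j=\tau_j-\tau_{j-1}$, and

$$\beta_j=\mathbb E[\iota_j\mid\mathcal F_{j-1}],\qquad\alpha_j=\mathbb E[\min\{\iota_j,\eta\}\mid\mathcal F_{j-1}].$$

We have $\mathbb E\sum_j\beta_j=1$. The martingale sum $\sum_j(\alpha_j-\min\{\iota_j,\eta\})$ has second moment at most $\mathbb E\sum_j\eta\iota_j=\eta$. Since $\sum_j\iota_j=1$, it follows that

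$$\mathbb E\Big(\big(\textstyle\sum_j\alpha_j\big)^{1/2}-1\Big)_+\le\sqrt\eta. \tag{19}$$

Let $\nu_j'$ be the conditional law that $X_j$ would have if the drift were switched off at time $\tau_{j-1}+\eta$. Girsanov's theorem and the data processing inequality give

$$H(\nu_j|\mathcal P)\le t^2\beta_j/2,\qquad H(\nu'_j|\mathcal P)\le t^2\alpha_j/2.$$

The two experiments agree unless $\iota_j>\eta$. So the total variation distance between $\nu_j$ and $\nu_j'$ is at most $\beta_j/\eta$.

Suppose that $f$ has oscillation at most $\kappa$ on $\mathcal W$. For $0<\lambda<3/\kappa$, Bernstein's inequality [19] bounds $\log\mathcal Pe^{\lambda(f-\mathcal Pf)}$ by $\lambda^2\operatorname{Var}_{\mathcal P}(f)/(2(1-\lambda\kappa/3))$. The variational formula for entropy then gives

$$\nu f-\mathcal Pf\le\sqrt{2\operatorname{Var}_{\mathcal P}(f)H(\nu|\mathcal P)}+\kappa H(\nu|\mathcal P)/3$$

for every $\nu$. Applying this to $\nu_j'$, we obtain

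$$\nu_jf-\mathcal Pf\le t\sqrt{\alpha_j\operatorname{Var}_{\mathcal P}f}+\kappa(t^2+1/\eta)\beta_j. \tag{20}$$

*Step 3: coupling.* Construct $Y$ with the maximal kernel. Lemma 1 gives $\mathbb E\|p\|_2^2\le t^2$. Decompose

$$X_j-Y_j=\bar\mu_j+(\mu_j-\bar\mu_j)+\zeta_j,$$

where $\mu_j=\mathbb E[X_j-Y_j\mid\mathcal F]$ and $\bar\mu_j=\mathbb E[\mu_j\mid\mathcal F_{j-1}]$. Note that $\mu_j$ is $\mathcal F_j$-measurable and $\|\mu_j\|\le p_j$. We bound the contribution of each part to $d(X,Y)$.

The vector $\bar\mu_j$ is the difference of the means of $\nu_j$ and $\mathcal P$. For a unit vector $e$, apply (20) to $f=\langle e,G_{k-j}\,\cdot\rangle$ and sum over $j$. The variances sum to at most $\bar\sigma^2$, so

$$\max_k\Big\|\sum_jG_{k-j}\bar\mu_j\Big\|\le t\bar\sigma\Big(\sum_j\alpha_j\Big)^{1/2}+\kappa(t^2+1/\eta)\sum_j\beta_j.$$

By (19), the excess over $t\bar\sigma$ has mean at most $t\kappa^{1/4}+t^2\kappa+\kappa^{1/2}$.

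The $\mu_j-\bar\mu_j$ are martingale differences, and we use the smoothness argument of [20]. The function $\Psi(x)=(\sum_k\|x_k\|^4)^{1/2}$ has second derivative at most $6\Psi(x')$ in direction $x'$. Hence $\Psi(x+x')\le\Psi(x)+\nabla\Psi(x)\cdot x'+3\Psi(x')$. Adding the differences one at a time gives

$$\mathbb E\max_k\Big\|\sum_jG_{k-j}(\mu_j-\bar\mu_j)\Big\|^2\le3\|g\|_4^2\sum_j\mathbb E\|\mu_j\|^2\le3\kappa t^2.$$

Given $\mathcal F$, the vectors $\zeta_j=\mathbb E[Y_j\mid\mathcal F]-Y_j$ satisfy the hypotheses of Lemma 2. By (8), they contribute at most $2\kappa+4\kappa^{1/6}\sqrt t$ in expectation. Since $\kappa\le1$, the three bounds add up to at most the right side of (18). ∎

Let $m^\star(\varepsilon)$ be the infimum of all $m$ such that $P\{\varrho<\mathbb E\varrho-m\}\le\varepsilon$ for every formula with 1-Lipschitz predicates and all $\mathbf u,\boldsymbol\theta$. With $Z$ standard normal, define

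$$\chi_\varepsilon=\Phi^{-1}(1-\varepsilon),\qquad\gamma(\varepsilon)=\mathbb E(Z+\chi_\varepsilon)_+=(1-\varepsilon)\chi_\varepsilon+\Phi'(\chi_\varepsilon).$$

**Theorem 3 (Optimal margin).** *For all $\varepsilon\in(0,1)$ and $\delta>0$ there is $\kappa_0>0$, depending only on $\varepsilon$ and $\delta$, with the following property. For every law whose support has diameter at most $\Delta$, and every system and horizon with $\kappa\le\kappa_0$,*

$$|m^\star(\varepsilon)-\sigma\gamma(\varepsilon)|\le\delta\,\Delta L_2.$$

*Proof.* Normalize $\Delta=1$.

*Upper bound.* We may assume finite support. By (2), $F=\varrho/L_2$ is 1-Lipschitz for $d$. Choose $q$ with $P\{F<q\}\le\varepsilon\le P\{F\le q\}$. It suffices to show that $\mathbb EF-q\le\bar\sigma\gamma(\varepsilon)+\delta$. This is clear if $F\le q$ almost surely.

Otherwise, fix $\delta'>0$. For $x\ge0$, apply Proposition 1 to $S=\{F\le q\}$ with $t=x/(\bar\sigma+\delta')$. Markov's inequality gives

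$$P\{F>q+\delta'+x\}\le\Phi\Big(\chi_\varepsilon-\frac{x}{\bar\sigma+\delta'}\Big)+\frac{5(1+x/\delta')^2\kappa^{1/6}}{\delta'}.$$

Theorem 1 bounds $\mathbb EF-q$ in terms of $\varepsilon$ alone, and also bounds the upper tail of $F$. So there is $T=T(\varepsilon,\delta')$ with $\int_T^\infty P\{F>q+x\}\,dx\le\delta'$. Integrating the last display over $[0,T]$ gives

$$\mathbb EF-q\le2\delta'+(\bar\sigma+\delta')\gamma(\varepsilon)+5T(1+T/\delta')^2\kappa^{1/6}/\delta'.$$

Choose first $\delta'$ and then $\kappa_0$.

*Lower bound.* Constant predicates give $m^\star\ge0$, so we may assume $\bar\sigma\gamma(\varepsilon)>\delta$. Choose $\varepsilon'>\varepsilon$ with $\gamma(\varepsilon')>\gamma(\varepsilon)-\delta/2$. Let $e$ be a top unit eigenvector of $\operatorname{Cov}z_N$, and put $W=\langle e,z_N-\mathbb Ez_N\rangle$. A single 1-Lipschitz predicate at time $N$ has robustness

$$\varrho=\max\{W,-\sigma\chi_{\varepsilon'}\}.$$

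Such truncations are the natural extremizers for deviations from the mean; compare [21].

The variable $W/\sigma$ has variance one and is a sum of independent centered terms bounded by $\kappa\gamma(\varepsilon)/\delta$. The Berry–Esseen theorem and uniform integrability show that, for $\kappa\le\kappa_0(\varepsilon,\delta)$,

$$P\{\varrho=-\sigma\chi_{\varepsilon'}\}>\varepsilon,\qquad\mathbb E(W/\sigma+\chi_{\varepsilon'})_+\ge\gamma(\varepsilon)-\delta.$$

Hence $m^\star\ge\mathbb E\varrho+\sigma\chi_{\varepsilon'}\ge\sigma\gamma(\varepsilon)-\delta L_2$. ∎

## VI. Case studies

### A. Binary noise and the role of $L_2$

Let $w_j=\pm1$ with equal probabilities. We use the standard example behind the convexity assumption in [10]. Let $F$ be the Euclidean distance to $\{x\in\{\pm1\}^N:\sum_jx_j\le0\}$. Then $F=0$ with probability at least $1/2$, while $F\ge(2\sum_jw_j)_+^{1/2}$ on the cube. For large $N$, it follows that

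$$P\{|F-\mathbb EF|\ge N^{1/4}/\sqrt2\}\ge0.15.$$

So the CoM assumption of [1] fails for every horizon-free $h$ that tends to zero, although Theorem 1 applies. The example also shows two limits of that theorem.

First, if $\bar A$ is a shift register of length $N$, then $F$ is the robustness of one predicate at time $N$. Its Euclidean Lipschitz constant in $\mathbf w$ is at most 1, whereas $L_2=\sqrt N$. The bound $L_\varphi$ of [1] therefore cannot be replaced by the exact Lipschitz constant.

Second, on the cube,

$$\|\mathbf w-\mathbf w'\|=\max_{J\ne\emptyset}\sum_{j\in J}|w_j-w_j'|/\sqrt{|J|}.$$

Thus Theorem 1 fails if $(g_{k-j})$ is replaced by an arbitrary nonnegative matrix with rows of unit norm. Time invariance also bounds the columns, and Lemma 2 uses this.

### B. Unbounded noise

By Gaussian concentration and Theorem 2(ii), every Gaussian law is $(2,R)$-expanding for some $R$. By Lemma 3, so are uniformly quantized Gaussians and finite Gaussian mixtures with a common covariance. Laws with a Poincaré inequality have horizon-free exponential concentration [5], so they and their bounded perturbations are $(1,R)$-expanding. This includes geometric noise. For all these laws, (5) holds with $t=CR(\log(2/\varepsilon))^{1/a}$ and the corresponding $a$.

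Light tails are not enough. The law $\mathcal P\{k^2\}\propto e^{-k^6}$, $k\ge1$, has $\mathbb Ee^{w^2}<\infty$, so it satisfies the light-tail assumption of [1]. But $S=[k^2,\infty)$ has $\mathcal P(S_r)=\mathcal P(S)$ once $2k-1>r$. By Theorem 2, no uniform profile for this law drops below $1/4$.

### C. A slow scalar system

Take $z_{k+1}=\lambda z_k+w_k$ with $0<\lambda\le1$, binary noise and $L_1=1$. Then $\sigma=L_2$ and $\kappa=1/\sigma$. For $\varepsilon=0.1$, the margins are as follows.

| Method | Margin |
|---|---|
| McDiarmid's inequality, applied directly | $2.15\sqrt N$ |
| Union-bound tube, around the nominal trajectory | $\sigma\sqrt{2\log(20N)}$ |
| Theorem 1 | $8.4\,\sigma$ |
| Theorem 3 (optimal as $\sigma\to\infty$, uniformly in $N$) | $(\gamma(0.1)+o(1))\,\sigma\approx1.33\,\sigma$ |

The constant in Theorem 1 does not beat the union bound at practical horizons. Theorem 3 shows that, for slow systems, the best margin is much smaller than both.

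In the Gaussian example of [1], the CoM factor is $2.15$ at this $\varepsilon$, and the conditional value-at-risk factor is $1.75$. The optimal factor $\gamma(\varepsilon)$ lies below both. It is the convex combination of the Gaussian value at risk and conditional value at risk with weights $1-\varepsilon$ and $\varepsilon$.

## VII. Conclusions

For linear time-invariant systems with i.i.d. disturbances and Lipschitz predicates, the margin of [1] holds uniformly over systems, formulas and horizons exactly when the disturbance law is expanding. This class contains all bounded laws, and reach tasks on a memoryless system determine the best tail exponent and its scale. For bounded noise and slow systems, the optimal margin is $\sigma\gamma(\varepsilon)$ up to an error $o(\Delta L_2)$.

The threshold $\kappa_0$ given by our proof is too small for numerical design. A sharp error term in Theorem 3 and its extension to unbounded expanding laws remain open.
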